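# Differentially Private Release of the Entire $\ell_1$ Regression Risk with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu showed that $\ell_1$-norm linear regression can be solved in the $\epsilon$-DP model with excess risk $\tilde O((\frac d{n\epsilon})^{1-1/\theta})$ when the norm of the covariate has a bounded $\theta$-th moment, $\theta\in(1,2]$. We ask how much more it costs to publish the entire risk function in place of one minimizer. For $\theta\in(1,2)$ it costs only a constant factor: both tasks have minimax rate $\Theta((\frac d{n\epsilon})^{1-1/\theta})$. For $\theta=2$ the two rates agree up to a logarithmic factor. For $\theta>2$ they separate, since the rate for the function stays at $\Theta(\sqrt{d/(n\epsilon)})$ whenever $n\epsilon$ is polynomial in $d$. For $\theta<2$ we also find the exact dependence on the effective rank of the covariate. No assumption is made on the response. If the response has a $\theta$-th moment too, one synthetic distribution attains the same rates for all Lipschitz losses at once.

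## I. Introduction

In $\ell_1$-norm linear regression we observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and wish to minimize $L(w)=\mathbb E|y-\langle x,w\rangle|$ over a bounded set. Wang and Xu [1] studied this problem under $\epsilon$-differential privacy (DP) [2] when $x$ has only a moment of order $\theta\in(1,2]$. They form a truncated empirical risk, show that it approximates $L$ uniformly on a net, and select one point of the net with the exponential mechanism.

Their algorithm therefore holds a good estimate of the whole function $L$ but reveals a single point. An analyst who later wants to add a penalty, drop some variables or compare two models must spend more privacy budget. This suggests a question: *can the whole function be published at the rate already paid for one minimizer?*

Known query release bounds do not give this. Even for bounded covariates they yield $\tilde O(\min\{(\frac d{n\epsilon})^{1/3},\frac d{\sqrt{n\epsilon}}\})$. We show that, up to logarithmic factors and uniformly in the dimension, the answer is yes exactly for $\theta\le2$, the range considered in [1]. Our contributions are the following.

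- When $\mathbb E\|x\|^2\le1$, we release the function with uniform error $\tilde O(\sqrt{d/(n\epsilon)})$. The method applies the exponential mechanism repeatedly, each time reducing the mass of the data that remains unexplained.
- When $\mathbb E\|x\|^\theta\le1$ with $\theta\in(1,2)$, the error is $O((\frac d{n\epsilon})^{1-1/\theta})$ with no logarithmic factor. This is optimal even for one minimizer. Under coordinate-wise moments the error is $\tilde O(d^{3/2-1/\theta}/(n\epsilon)^{1-1/\theta})$, which is nearly optimal and improves the factor $d$ in [1].
- When $\theta>2$, the error is $O(\sqrt{d/(n\epsilon)})$. We prove a matching lower bound for $n\epsilon\le d^{O(1)}$, so the function is then polynomially harder than the minimizer.
- The same rates hold for synthetic data in the max-sliced Wasserstein distance.

The results are statistical. Like those of [1], our algorithms take exponential time.

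## II. Related Work

Truncated losses for heavy-tailed $\ell_1$ regression were developed in [3], [4]. Private mean estimation under moment bounds begins with [5], and private heavy-tailed convex optimization is studied in [6], [7]. The strongest $\epsilon$-DP result we know is due to Lowy [8]. For $\theta\ge2$ and constant confidence, it gives excess risk $O((\frac d{n\epsilon})^{1-1/\theta}+n^{-1/2})$ in polynomial time, with a matching lower bound for general convex losses. These algorithms return one vector.

Releasing a risk function is a query release problem. The net mechanism [9] has a cube-root rate. Fitzsimons [10] recently obtained $\epsilon$-DP error $O(\sqrt{\log|\mathcal X|\log|\mathcal Q|/(n\epsilon)})$ for bounded queries $\mathcal Q$ on a universe $\mathcal X$; see also [11]. After discretizing our problem, both logarithms are $\tilde\Theta(d)$. That bound thus needs $n\epsilon\gtrsim d^2$, whereas ours needs $n\epsilon\gtrsim d$. Ullman [12] answers many convex minimization queries under $(\epsilon,\delta)$-DP. Private synthetic data has been studied in Wasserstein distance [13] and through one-dimensional projections [14], [15]. We know of no earlier minimax result for releasing the risk function under moment assumptions.

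Several ingredients are borrowed. Our score is a convex form of inverse sensitivity [16], measured in the gauge of the sensitivity body as in [17]. Dyadic shells are standard for empirical Wasserstein bounds [18], and Lemma 2 is essentially due to Boedihardjo [19]. The covering lemma combines Maurey's empirical method with randomized rounding and multilevel sampling. The lower bounds use the packing method [5], [17], and their Hadamard construction is in the spirit of subspace sketch lower bounds [20].

## III. Preliminaries

Throughout, $0<\epsilon\le1$, $n\epsilon\ge d$, and $\eta\in(0,\frac14]$ is a failure probability. We write
$$\kappa=\frac{d+\log(1/\eta)}{n\epsilon}.$$
The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_\infty$ is the supremum norm of a function. Positive constants $c,C$ depend only on their subscripts.

**Definition 1 (Differential Privacy [2]).** An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)$ for every event $S$ and all datasets $D\sim D'$ of size $n$ that differ in one record.

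**Definition 2 (Exponential Mechanism).** Let $\mathcal N$ be finite, and suppose that a cost $t(D,h)$ changes by at most $1/n$ when one record is replaced. The mechanism draws $h\in\mathcal N$ with probability proportional to $\exp(-n\epsilon\, t(D,h)/2)$.

**Lemma 1 ([21]).** *The mechanism is $\epsilon$-DP. With probability at least $1-e^{-u}$, the cost of its output exceeds the minimum by at most $\frac2{n\epsilon}(\log|\mathcal N|+u)$.*

We take the parameter set to be the unit ball $B\subset\mathbb R^d$. Upper bounds for any set of diameter $\Delta$ follow by translation and scaling, and are multiplied by $\Delta$. For $w\in B$ put
$$\phi_{x,y}(w)=|y-\langle x,w\rangle|-|y|,\qquad F(w)=\mathbb E\,\phi_{x,y}(w).$$
Since $|\phi_{x,y}(w)|\le|\langle x,w\rangle|$, the function $F$ exists whenever $\mathbb E\|x\|<\infty$. It equals $L-L(0)$ when $L$ is finite, so it determines all excess risks.

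**Definition 3 (Minimax Errors).** Fix a class of distributions. Let $\mathcal R^{\rm fun}$ be the infimum of all $\alpha$ for which some $\epsilon$-DP algorithm outputs a continuous $\hat F$ with $\|\hat F-F\|_\infty\le\alpha$, with probability at least $3/4$ under every distribution in the class. Define $\mathcal R^{\min}$ in the same way for an output $\hat w\in B$ with $F(\hat w)-\min_BF\le\alpha$.

Minimizing $\hat F$ shows that $\mathcal R^{\min}\le2\mathcal R^{\rm fun}$.

**Definition 4 ($\zeta$-Net).** A $\zeta$-net of a set $K$ of functions is a subset $\mathcal N\subseteq K$ with $\operatorname{dist}(h,\mathcal N)\le\zeta$ for all $h\in K$. Distances between functions are taken in $\|\cdot\|_\infty$.

It is convenient to view $\phi$ as part of a larger family. Let $\mathrm{Lip}$ be the set of 1-Lipschitz $f:\mathbb R\to\mathbb R$ with $f(0)=0$. For $z\in\mathbb R^{d+1}$ define
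$$\psi_z(f,v)=f(\langle z,v\rangle),\qquad f\in\mathrm{Lip},\ \|v\|\le1.$$
Then
$$\phi_{x,y}(w)=\sqrt2\,\psi_{(x,y)}\Big(|\cdot|,\tfrac{(-w,1)}{\sqrt2}\Big)-\sqrt2\,\psi_{(x,y)}\Big(|\cdot|,\tfrac{(0,1)}{\sqrt2}\Big).\tag{1}$$
So $\phi$ is the image of $\psi$ under a linear map of norm at most $2\sqrt2$. Moreover, clipping $y$ to $[-\|x\|,\|x\|]$ does not change $\phi_{x,y}$. When using (1) we may therefore assume $\|(x,y)\|\le\sqrt2\|x\|$.

**Lemma 2.** *Let $z_1,\dots,z_m$ be i.i.d. copies of $z$, where $\|z\|\le R$ and $\Pr(z\ne0)\le\pi$. Put $Z=\|\frac1m\sum_i\psi_{z_i}-\mathbb E\psi_z\|_\infty$. Then $\mathbb EZ\le CR\sqrt{\pi/m}$. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$Z\le CR\big(\sqrt{\pi u/m}+u/m\big).$$

Lemmas 2–6 are proved in the Appendix.

## IV. Main Methods

### A. Bounded second moment case

We use the two kinds of moment condition in [1]. We state them for any $\theta>1$ and begin with $\theta=2$.

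**Assumption 1.** $\mathbb E\|x\|^\theta\le\tau^\theta$.

**Assumption 2.** $\mathbb E|x_j|^\theta\le\tau^\theta$ for every coordinate $j\in[d]$.

Let $K_+$ be the closed convex hull of $\{\phi_{x,y}:\|x\|\le1\}$, and let $K=K_+-K_+$. The set $K$ is compact, convex and symmetric. It contains $K_+$, and its elements have norm at most 2. Our sharp rates rest on a covering bound with no logarithmic factor.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every real $m\ge1$, the set $K$ has a $C_0/\sqrt m$-net $\mathcal N(m)$ with $\log|\mathcal N(m)|\le dm/32$.*

Suppose for a moment that $\|x\|\le1$. One exponential mechanism over $\mathcal N(m)$ has error about $m^{-1/2}+\frac{dm}{n\epsilon}$, which leads to a cube-root rate. With a suitable cost, however, the second part of the error is itself a small multiple of an element of $K$. It can then be approximated again, using a smaller net and less privacy budget. Algorithm 1 repeats this step.

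---

**Algorithm 1: Iterated exponential mechanism**

**Input:** a statistic $\mu(D)\in K$ with $\mu(D)-\mu(D')\in\frac1nK$ for all $D\sim D'$; public parameters $\epsilon$, $p$ and $\ell\ge d$ with $M:=pn\epsilon/\ell\ge2^{24}$.

1. Set $J=\lceil\frac14\log_2M\rceil$, $H_0=0$ and $A_0=0$.
2. For $j=0,\dots,J-1$:
   - Set $p_j=4^{-j}p$, $\ \epsilon_j=2^{-j-1}\epsilon$, $\ m_j=8^{-j}M$ and $A_{j+1}=A_j+C_0p_j/\sqrt{m_j}$.
   - Select $h_j\in p_j\mathcal N(m_j)$ by the exponential mechanism with budget $\epsilon_j$ and cost
   $$t_j(D,h)=\min\{t\ge0:\operatorname{dist}(\mu(D)-H_j-h,\ tK)\le A_{j+1}\}.$$
   - Set $H_{j+1}=H_j+h_j$.
3. Return $H_J$.

---

For heavy-tailed data we run Algorithm 1 separately on dyadic ranges of $\|x\|$. The absolute constant $C_1$ below is fixed in the proof of Theorem 1.

---

**Algorithm 2: Release of the $\ell_1$ risk function**

**Input:** $D$, $\epsilon$, $\eta$ and a reference radius $\rho>0$.

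For $s\in\mathbb Z$ define
$$R_s=2^s\rho,\quad S_s=\{x:R_{s-1}<\|x\|\le R_s\},\quad \ell_s=d+\log\frac{10(1+s^2)}\eta,\quad \kappa_s=\frac{\ell_s}{n\epsilon}.$$
Use independent randomness for different $s$.

1. Let $n_s=|\{i:x_i\in S_s\}|$, and obtain $\hat n_s$ by adding Laplace noise of scale $4/\epsilon$. Call $s$ *active* if $\hat n_s\ge2^{25}\ell_s/\epsilon$.
2. For each active $s$, run Algorithm 1 on $\mu_s(D)=\frac1{nR_s}\sum_{x_i\in S_s}\phi_{x_i,y_i}$ with budget $\epsilon/4$, $p=2\hat n_s/n$ and $\ell=\ell_s$. Let $\hat F_s$ be $R_s$ times the result.
3. Put $e_s=C_1R_s\sqrt{\hat n_s\kappa_s/n}$ for active $s$. Return the sum $\hat F$ of those $\hat F_s$ with $\|\hat F_s\|_\infty>2e_s$.

---

An empty shell is active with probability at most $e^{-\ell_s}$. These probabilities are summable, so almost surely only finitely many shells are active.

**Theorem 1.** *Algorithm 2 is $\epsilon$-DP. Suppose $\mathbb E\|x\|<\infty$, and let $\pi_s=\Pr(x\in S_s)$ and $F_s=\mathbb E[\phi_{x,y}\mathbf 1\{x\in S_s\}]$. With probability at least $1-\eta$,*
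$$\|\hat F-F\|_\infty\le C\sum_{s\in\mathbb Z}\min\big\{\|F_s\|_\infty,\ R_s\sqrt{\pi_s\kappa_s}\big\}.\tag{2}$$
*In particular, under Assumption 1 with $\theta=2$, the choice $\rho=\tau$ gives*
$$\|\hat F-F\|_\infty\le C\tau\sqrt{\frac{\lambda\,(d+\log(\lambda/\eta))}{n\epsilon}},\qquad\lambda:=\lceil\log_2(2+n\epsilon)\rceil.\tag{3}$$

**Remark 1.** The bound of [1] for one minimizer is $O(\tau\sqrt{d\log n\log(1/\eta)/(n\epsilon)})$, and its proof also uses a moment bound on the residual. By contrast, one can minimize $\hat F$ plus any penalty over any subset of $B$, any number of times. Every answer has excess penalized risk at most $2\|\hat F-F\|_\infty$. A second run on the records $(x_i,\|x_i\|)$ releases $w\mapsto-\langle\mathbb Ex,w\rangle$. The two runs together cover all quantile losses $\frac12|t|+(q-\frac12)t$, $q\in[0,1]$.

**Proof of Theorem 1.** We first record the guarantee of the subroutine.

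**Lemma 4.** *Algorithm 1 is $\epsilon$-DP. If $\mu(D)\in pK$, then with probability at least $1-e^{-\ell}$ its error is $\|H_J-\mu(D)\|_\infty\le C\sqrt{p\ell/(n\epsilon)}$.*

Since $\phi_{x,y}/R_s=\phi_{x/R_s,y/R_s}$, we have $\mu_s(D)\in\frac{n_s}nK$ and $\mu_s(D)-\mu_s(D')\in\frac1nK$. Each shell spends $\epsilon/4$ on its count and $\epsilon/4$ on Algorithm 1. Replacing a record affects at most two shells, so Algorithm 2 is $\epsilon$-DP.

For utility, consider the following events for each $s$.

- (a) $|\hat n_s-n_s|\le4\ell_s/\epsilon$.
- (b) $|n_s-n\pi_s|\le n\pi_s/2+2\ell_s$.
- (c) $\|R_s\mu_s(D)-F_s\|_\infty\le CR_s(\sqrt{\pi_s\ell_s/n}+\ell_s/n)$.
- (d) If $s$ is active and $n_s\le2\hat n_s$, the error bound of Lemma 4 holds for shell $s$.

We bound their failure probabilities by the Laplace tail, Bernstein's inequality, Lemma 2 with (1), and Lemma 4, respectively. The total is at most $5\sum_se^{-\ell_s}\le\eta$. Assume all the events hold. Then (a) and (b) give
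$$|\hat n_s-n\pi_s|\le n\pi_s/2+6\ell_s/\epsilon.\tag{4}$$

If $s$ is inactive, (4) gives $\pi_s\le C\kappa_s$. The error from this shell is $\|F_s\|_\infty$, which is at most $R_s\pi_s\le CR_s\sqrt{\pi_s\kappa_s}$.

If $s$ is active, then $n_s\le2\hat n_s$ and $\kappa_s\le\hat n_s/n$, and (4) gives $\hat n_s/2\le n\pi_s\le3\hat n_s$. By (c) and (d), we can fix $C_1$ so that $\|\hat F_s-F_s\|_\infty\le e_s$. If $\hat F_s$ is kept, the error is at most $e_s$, and $e_s\le\|F_s\|_\infty$. If it is discarded, the error is $\|F_s\|_\infty\le3e_s$. In either case the error is at most $3\min\{\|F_s\|_\infty,e_s\}$. Since $F=\sum_sF_s$ converges absolutely, (2) follows.

For (3), note that
$$\kappa_s\le C\kappa\log(2+|s|).\tag{5}$$
Hence the terms of (2) with $s\le0$ sum to at most $C\tau\sqrt\kappa$. Next, $\sum_sR_s^2\pi_s\le4\tau^2$, so by Cauchy–Schwarz the terms with $1\le s\le\lambda$ sum to at most $2\tau\sqrt{\lambda\kappa_\lambda}$. Finally,
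$$\sum_{s>\lambda}\|F_s\|_\infty\le\mathbb E\big[\|x\|\mathbf 1\{\|x\|>2^\lambda\tau\}\big]\le2^{-\lambda}\tau\le\frac\tau{n\epsilon}.$$
Adding the three parts proves (3). ∎

### B. Bounded $\theta$-th moment case

When $\theta\ne2$, the sum in (2) is dominated by one scale and the logarithm disappears. For $\theta<2$ we can also use the fact that projections of $x$ may be much smaller than its norm.

**Assumption 3.** In addition to Assumption 1, $\sup_{w\in B}\mathbb E|\langle x,w\rangle|^\theta\le\sigma^\theta$, where the *effective rank* $r=\tau^2/\sigma^2$ lies in $[1,d]$.

Assumption 1 is the special case $\sigma=\tau$, $r=1$.

**Theorem 2.** *Each of the following bounds holds for Algorithm 2 with probability at least $1-\eta$.*

1. *Under Assumption 3 with $\theta\in(1,2)$ and $\rho=\tau(r\kappa)^{-1/\theta}$,*
$$\|\hat F-F\|_\infty\le C_\theta\,\sigma\,(r\kappa)^{1-1/\theta}.$$
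2. *Under Assumption 1 with $\theta>2$ and $\rho=\tau$,*
$$\|\hat F-F\|_\infty\le C_\theta\,\tau\sqrt\kappa.$$
3. *Under Assumption 2 with $\theta\in(1,2]$, first clip every coordinate of every $x_i$ to $[-T,T]$, where $T=\tau\kappa^{-1/\theta}$. With $\rho=T\sqrt{d\kappa}$,*
$$\|\hat F-F\|_\infty\le C\tau\sqrt d\,\kappa^{1-1/\theta}\sqrt{\lambda\log\lambda}.$$

**Remark 2.** In parts 1 and 2, the algorithm uses $\theta$, $\tau$ and $\sigma$ only through $\rho$, and it is very insensitive to that choice. Replacing $\rho$ by $2^u\rho$ with $u\in\mathbb Z$ only shifts the shell indices. Since $1+(s-u)^2\le2(1+s^2)(1+u^2)$, the bounds grow by a factor of at most $C\sqrt{1+\log(2+|u|)/d}$.

**Proof of Theorem 2.** For part 1, Markov's inequality gives $\pi_s\le4r\kappa2^{-s\theta}$. For $s\ge0$, Hölder's inequality gives
$$\|F_s\|_\infty\le\sigma\pi_s^{1-1/\theta}\le2\sigma(r\kappa)^{1-1/\theta}\,2^{-s(\theta-1)}.$$
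For $s<0$, we use (5) and $\tau\sqrt r=\sigma r$ to get
$$R_s\sqrt{\pi_s\kappa_s}\le C\sigma(r\kappa)^{1-1/\theta}\,2^{s(1-\theta/2)}\sqrt{\log(2+|s|)}.$$
Both series converge because $1<\theta<2$, and (2) gives the claim.

For part 2, use $\pi_s\le1$ when $s\le0$ and $\pi_s\le2^{-(s-1)\theta}$ when $s\ge1$. By (5), $\sum_sR_s\sqrt{\pi_s\kappa_s}\le C_\theta\tau\sqrt\kappa$.

For part 3, let $\bar x$ be the clipped covariate. For $w\in B$,
$$\mathbb E|\phi_{x,y}(w)-\phi_{\bar x,y}(w)|\le\sum_j|w_j|\,\mathbb E|x_j-\bar x_j|\le\sqrt d\,\tau^\theta T^{1-\theta}=\tau\sqrt d\,\kappa^{1-1/\theta}.$$
Also $\mathbb E\|\bar x\|^2\le d\tau^\theta T^{2-\theta}=\rho^2$. By (3), the risk function of $(\bar x,y)$ is released with error at most $C\rho\sqrt{\kappa\lambda\log\lambda}$. Adding the two errors completes the proof. ∎

### C. Lower bounds

Part 1 of the next theorem is the usual packing bound, as in [5], and is included for comparison. Parts 2 and 3 measure the additional difficulty of releasing the function.

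**Theorem 3.**

1. *Let $\theta>1$. Under Assumption 1, $\mathcal R^{\min}\ge c\tau(\frac d{n\epsilon})^{1-1/\theta}$. Under Assumption 2, $\mathcal R^{\min}\ge c\tau\sqrt d\,(\frac d{n\epsilon})^{1-1/\theta}$.*
2. *Under Assumption 3 with $\theta\in(1,2]$, $\ \mathcal R^{\rm fun}\ge c\sigma\min\{1,\frac{rd}{n\epsilon}\}^{1-1/\theta}$.*
3. *If $n\epsilon\le d^\beta$ with $\beta\ge1$, then $\mathcal R^{\rm fun}\ge c_\beta\tau\sqrt{\frac d{n\epsilon}}$, even for the class with $\|x\|\le\tau$ almost surely.*

**Remark 3.** Under Assumption 1 with $\tau=1$, Theorems 1–3 and [8] give the following rates.

| | $\mathcal R^{\min}$ | $\mathcal R^{\rm fun}$ |
|---|---|---|
| $1<\theta<2$ | $\Theta_\theta((\frac d{n\epsilon})^{1-1/\theta})$ | $\Theta_\theta((\frac d{n\epsilon})^{1-1/\theta})$ |
| $\theta=2$ | $\Theta(\sqrt{d/(n\epsilon)})$ | $\tilde\Theta(\sqrt{d/(n\epsilon)})$ |
| $\theta>2$, $n\epsilon\le d^\beta$ | $O((\frac d{n\epsilon})^{1-1/\theta}+n^{-1/2})$ | $\Theta_{\theta,\beta}(\sqrt{d/(n\epsilon)})$ |

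For example, if $\epsilon=1$ and $n=d^2$, the ratio in the last row is of order $d^{1/2-1/\theta}$.

Under Assumption 3 with $\theta<2$, the zero function has error at most $\sigma$, so
$$\mathcal R^{\rm fun}=\Theta_\theta\Big(\sigma\min\Big\{1,\frac{rd}{n\epsilon}\Big\}^{1-1/\theta}\Big).$$
Thus, for fixed $\sigma$, the required sample size is proportional to the effective rank.

Two gaps remain. We do not know whether the logarithmic factors in (3) and in Theorem 2(3) are necessary. For $\theta>2$, we do not determine the rate when $n\epsilon$ is superpolynomial in $d$.

**Proof of Theorem 3.** All hard distributions have the form $P_g=(1-p)\delta_{(0,0)}+pQ_g$, where $g$ is a random parameter. Write $F_g$ for the risk function of $P_g$.

**Lemma 5.** *Let $G_g$ be a set of outputs depending on $g$. Suppose each fixed output belongs to $G_g$ with probability at most $\min\{\frac12,e^{-u}\}$, and suppose $p\le\frac u{4n\epsilon}$. If $D\sim P_g^n$ given $g$, then every $\epsilon$-DP algorithm satisfies $\Pr(\mathcal A(D)\in G_g)\le2^{-1/2}$.*

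*Part 1.* Draw $g$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $Q_g$ be the point mass at $(Rg,R)$, and let $p=\frac d{32n\epsilon}$. Then $F_g(w)=-pR\langle g,w\rangle$. Excess risk at most $pR/2$ requires $\langle g,w\rangle\ge\frac12$. For fixed $w\in B$, this event has probability at most $\min\{\frac12,e^{-d/8}\}$ by symmetry and Hoeffding's inequality. Lemma 5 gives $\mathcal R^{\min}\ge pR/2$. Take $R=\tau p^{-1/\theta}$ for Assumption 1 and $R=\tau\sqrt d\,p^{-1/\theta}$ for Assumption 2.

*A construction for parts 2 and 3.* We hide $k$ vectors in the partial gradients of $F_g$ at $k$ known points. Let $m$ be odd, let $a$ be a power of two with $ma\le d/2$, and put $k=a^m$ and $d'=d-ma$. Let $W$ be an $a\times a$ Hadamard matrix with rows $W_1,\dots,W_a$, and let $\mathbf e_1,\dots,\mathbf e_a$ be the standard basis of $\mathbb R^a$. For $i,j\in[a]^m$ define
$$b_i=\frac{(W_{i_1},\dots,W_{i_m})}{\sqrt{ma}},\qquad c_j=\frac{(\mathbf e_{j_1},\dots,\mathbf e_{j_m})}{2\sqrt m},\qquad U_{ij}=\prod_{l=1}^mW_{i_lj_l},\qquad\gamma=\frac1{2m\sqrt a}.$$
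Then $\|b_i\|=1$, $\|c_j\|=\frac12$, and $U$ is a $k\times k$ Hadamard matrix.

Given unit vectors $g=(g_j)$ in $\mathbb R^{d'}$, put $u_i=k^{-1/2}\sum_jU_{ij}g_j$. Under $Q_g$, draw $i\in[a]^m$ and $l\in[m]$ independently and uniformly, and set
$$x=R\,\big(b_i,\ (-1)^{l+1}u_i\big),\qquad y=R\gamma\,(m-2l+1).$$
For a parameter $\delta\in(0,\frac12]$, call $g$ *admissible* if $\|u_i\|\le3$ and $\delta|\langle u_i,g_j\rangle|\le\gamma$ for all $i,j$. Define
$$\alpha=\frac{pR\delta}{4m\sqrt k}.$$

**Lemma 6.** *Every continuous $h:B\to\mathbb R$ determines vectors $v_j$ of norm at most 1 with the following property. If $g$ is admissible and $\|h-F_g\|_\infty\le\alpha$, then $\langle g_j,v_j\rangle\ge\frac12$ for all $j$.*

Let $G_g$ be the ball of radius $\alpha$ around $F_g$ when $g$ is admissible, and the empty set otherwise.

*Part 2.* If $d<4$, apply part 1 with $\sigma$ in place of $\tau$. Otherwise take $m=1$ and $\delta=\frac12$, and let $k=a$ be the largest power of two not exceeding $\min\{r,d/4\}$. Then $k\ge r/8$. Let $g$ be a uniformly random orthonormal $k$-frame in $\mathbb R^{d'}$, and set
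$$p=\min\Big\{1,\frac{kd}{64n\epsilon}\Big\},\qquad R=\sigma\sqrt{k/2}\;p^{-1/\theta}.$$
The $u_i$ are orthonormal and $|\langle u_i,g_j\rangle|=k^{-1/2}$, so $g$ is admissible. The $k$ possible covariates are orthogonal and have norm $\sqrt2R$. Hence $\mathbb E_{Q_g}\langle x,w\rangle^2\le2R^2/k$ for $w\in B$. Since $\theta\le2$ and $k\le r$, the distribution $P_g$ satisfies Assumption 3.

Given $g_1,\dots,g_{j-1}$, the vector $g_j$ is uniform on the sphere of a subspace of dimension at least $d/2$. By the spherical cap bound, the conditional probability that $\langle g_j,v_j\rangle\ge\frac12$ is at most $\min\{\frac12,e^{-d/16}\}$. By Lemma 6, we may apply Lemma 5 with $u=kd/16$. We obtain $\mathcal R^{\rm fun}\ge\alpha=\sigma p^{1-1/\theta}/(8\sqrt2)$.

*Part 3.* If $d$ is bounded in terms of $\beta$, so is $n\epsilon$, and the instance of part 1 with $R=\tau$ suffices. We may therefore assume that $d$ is large.

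Let $m$ be the least odd integer with $m\ge2\beta$. Let $a$ be the least power of two with $k=a^m\ge64n\epsilon/d$. Then $k\le2^{m+6}n\epsilon/d$ and $a\le8\sqrt d$, so $ma\le d/2$ for large $d$. Take $p=1$, $R=\tau/4$ and $\delta=\frac1{4m}$. Draw the $g_j$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$.

The coordinates of $u_i$ are independent and sub-Gaussian with variance proxy $1/d'$. Thus $\mathbb Ee^{d'\|u_i\|^2/4}\le2^{d'/2}$, and $\Pr(\|u_i\|>3)\le e^{-d'}$. Given $g_j$, the variable $\langle u_i,g_j\rangle-U_{ij}/\sqrt k$ is sub-Gaussian with the same proxy. Since $k\ge a$,
$$\Pr\big(|\langle u_i,g_j\rangle|>2/\sqrt a\big)\le2e^{-d'/(2a)}\le2e^{-\sqrt d/32}.$$
As $k$ is polynomial in $d$, a union bound shows that $g$ is admissible with probability at least $0.99$. For admissible $g$ we have $\|x\|\le\sqrt{10}R\le\tau$.

By Hoeffding's inequality, $\Pr(\langle g_j,v_j\rangle\ge\frac12)\le\min\{\frac12,e^{-d/16}\}$, independently over $j$. So Lemma 5 again applies with $u=kd/16$. Since $0.99\cdot\frac34>2^{-1/2}$, no $\epsilon$-DP algorithm has error at most $\alpha$ with probability $3/4$ for every admissible $g$. Therefore
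$$\mathcal R^{\rm fun}\ge\alpha=\frac\tau{64m^2\sqrt k}\ge c_\beta\tau\sqrt{\frac d{n\epsilon}}.\qquad∎$$

### D. Other Lipschitz losses

The max-sliced Wasserstein distance between two laws on $\mathbb R^{d+1}$ is
$$\overline W_1(P,P')=\|\mathbb E_P\psi_z-\mathbb E_{P'}\psi_z\|_\infty.$$
Up to a factor $\sqrt2$, it bounds the difference in $\mathbb Ef(y-\langle x,w\rangle)$ for all 1-Lipschitz losses $f$, convex or not, and all $w\in B$.

**Theorem 4.** *Suppose $z=(x,y)\sim P$ satisfies $\mathbb E\|z\|^\theta\le\tau^\theta$, where $\theta>1$ and $\theta\ne2$. There is an $\epsilon$-DP algorithm that outputs a finitely supported law $\hat P$ such that, with probability at least $1-\eta$,*
$$\overline W_1(\hat P,P)\le C_\theta\,\tau\,\kappa^{\min\{1-1/\theta,\ 1/2\}}.$$
*For $\theta=2$ the right side of (3) is attained. At $\eta=\frac14$, the displayed bound is optimal up to constants if $\theta<2$, or if $\theta>2$ and $n\epsilon\le d^\beta$ for a fixed $\beta$.*

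**Proof of Theorem 4.** Run both algorithms with $\psi_z$ in place of $\phi_{x,y}$, defining $K$ and the shells by $\|z\|$. Lemmas 2 and 3 are proved in the Appendix for this family as well. On shell $s$ use the statistic $\frac1n\sum_{z_i\in S_s}\psi_{z_i/R_s}$. Rescale the output $h$ to
$$(f,v)\mapsto R_s\,h\big(f(R_s\,\cdot)/R_s,\ v\big).$$
This linear map multiplies norms by $R_s$ and sends $\psi_{z/R_s}$ to $\psi_z$. The proofs of Theorem 1 and of parts 1 and 2 of Theorem 2, with $r=1$, now apply unchanged. They give an estimate $\hat\Psi$ of $\mathbb E_P\psi_z$ with the stated error.

Finitely supported laws with rational atoms and weights are dense for $\overline W_1$. Among them, choose $\hat P$ to minimize $\|\mathbb E_{\hat P}\psi_z-\hat\Psi\|_\infty$ up to an additive $\tau/n$. Then $\overline W_1(\hat P,P)\le2\|\hat\Psi-\mathbb E_P\psi_z\|_\infty+\tau/n$, which proves the upper bounds.

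Every hard distribution in Theorem 3 has $|y|\le\|x\|$. The lower bounds therefore transfer through (1). ∎

## Appendix

Below, the $\xi_i$ are independent random signs. We use the classical fact that $\mathrm{Lip}$, in the supremum norm on $[-2,2]$, has a $\zeta$-net of size at most $e^{C/\zeta}$.

**Proof of Lemma 2.** By scaling, take $R=1$. First fix $z_1,\dots,z_q$ in the unit ball. The process $q^{-1/2}\sum_i\xi_if(\langle z_i,v\rangle)$, indexed by $(f,v)$, has sub-Gaussian increments for the metric $d_1(v,v')+d_2(f,f')$, where
$$d_1(v,v')^2=\frac1q\sum_i\langle z_i,v-v'\rangle^2,\qquad d_2(f,f')=\sup_{[-1,1]}|f-f'|.$$
By generic chaining [22], its expected supremum is at most a constant times the sum of the $\gamma_2$ functionals of the two factors. By the majorizing measure theorem, the first is at most $C\,\mathbb E\|q^{-1/2}\sum_iG_iz_i\|\le C$, where the $G_i$ are independent standard normal variables. By the entropy integral, the second is at most $C\int_0^2\zeta^{-1/2}d\zeta\le C$. Thus
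$$\mathbb E\Big\|\sum_{i\le q}\xi_i\psi_{z_i}\Big\|_\infty\le C\sqrt q.$$

Now symmetrize and apply this bound to the nonzero sample points. Their expected number is at most $m\pi$, so $\mathbb EZ\le C\sqrt{\pi/m}$. The functions in the class are bounded by 1 and have variance at most $\pi$. Bousquet's inequality [23] therefore gives $Z\le2\mathbb EZ+C(\sqrt{\pi u/m}+u/m)$ with probability at least $1-e^{-u}$. ∎

**Proof of Lemma 3.** Put $\bar d=d+1$, and let $M=4^J$ for an integer $J\ge0$. We construct a set of at most $e^{C\bar dM}$ functions that approximates $\mathbb E\psi_z$ within $C/\sqrt M$, for every random $z$ in the unit ball of $\mathbb R^{\bar d}$.

*Step 1: rounding.* For $0\le j\le J$, obtain $z^{(j)}$ by rounding each coordinate of $z$ without bias to an adjacent multiple of $2^{-j}/\sqrt{\bar d}$. Given $z$, all roundings are independent. Then $\|z^{(j)}-z\|\le2^{-j}$ and $\|z^{(j)}\|\le2$. The lattice cubes centered at the possible values of $z^{(j)}$ lie in the ball of radius $5/2$. Comparing volumes shows that there are at most $(11\cdot2^j)^{\bar d}$ such values.

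Define $\chi_0=\psi_{z^{(0)}}$ and $\chi_j=\psi_{z^{(j)}}-\psi_{z^{(j-1)}}$. By telescoping,
$$\Big\|\mathbb E\psi_z-\sum_{j=0}^J\mathbb E\chi_j\Big\|_\infty\le2^{-J}=M^{-1/2}.\tag{6}$$

*Step 2: sampling one level.* Let $\bar\chi_j$ be the average of $N$ independent copies of $\chi_j$. We claim that
$$\mathbb E\|\bar\chi_j-\mathbb E\chi_j\|_\infty\le C2^{-j/2}/\sqrt N.\tag{7}$$
For $j=0$ this is Lemma 2. For $j\ge1$, let $(a_i,b_i)_{i\le N}$ be the copies of $(z^{(j)},z^{(j-1)})$. By symmetrization, the left side of (7) is at most $\frac2{\sqrt N}\mathbb E\sup_{t\in T}|\langle\xi,t\rangle|$, where
$$T=\Big\{N^{-1/2}\big(f(\langle a_i,v\rangle)-f(\langle b_i,v\rangle)\big)_{i\le N}:\ f\in\mathrm{Lip},\ \|v\|\le1\Big\}.$$
Let $E$ be the matrix with rows $a_i-b_i$. The set $T$ contains 0 and lies in the Euclidean ball of radius $\delta=\|E\|_{\rm op}/\sqrt N$.

To cover $T$, consider the ellipsoid
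$$\mathcal E=\big\{N^{-1/2}(\langle a_i,v\rangle,\langle b_i,v\rangle)_{i\le N}:\|v\|\le1\big\}.$$
It lies in a subspace of dimension $q=\min\{\bar d,2N\}$, and its semi-axes $s_1,\dots,s_q$ satisfy $\sum_ls_l^2\le8$. Within that subspace, the $\zeta/2$-neighborhood of $\mathcal E$ lies in the ellipsoid with squared semi-axes $2s_l^2+\zeta^2/2$. By volume comparison and the AM–GM inequality, $\mathcal E$ has a Euclidean $\zeta$-net of size at most
$$\prod_l\big(2+8s_l^2/\zeta^2\big)^{1/2}\le\big(2+64/(q\zeta^2)\big)^{q/2}.$$

For fixed $f$, the map from $\mathcal E$ to $T$ is $\sqrt2$-Lipschitz. Replacing $f$ by $f'$ moves its image by at most $2\sup_{[-2,2]}|f-f'|$. The logarithm of the $\zeta$-covering number of $T$ is therefore at most
$$\frac q2\log\Big(2+\frac C{q\zeta^2}\Big)+\frac C\zeta.$$
Put $\omega=\delta\sqrt q$. Dudley's inequality [24] gives
$$\mathbb E_\xi\sup_{t\in T}|\langle\xi,t\rangle|\le C\int_0^\omega\sqrt{\log(2+C/u^2)}\,du+C\sqrt\delta\le C(\omega+\sqrt\omega).$$

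Given the unrounded points, the entries of $E$ are independent, centered and bounded by $3\cdot2^{-j}/\sqrt{\bar d}$. Hence $\mathbb E\|E\|_{\rm op}\le C2^{-j}(\sqrt N+\sqrt{\bar d})/\sqrt{\bar d}$ by [24, Theorem 4.4.5]. Since $(\sqrt N+\sqrt{\bar d})\sqrt q\le C\sqrt{N\bar d}$, we get $\mathbb E\omega\le C2^{-j}$. Jensen's inequality now proves (7).

*Step 3: combining the levels.* At level $j$ use $N_j=\lceil2^{-j/2}M\rceil$ copies. By (6) and (7), some realization of $\sum_j\bar\chi_j$ lies within
$$M^{-1/2}\Big(1+C\sum_j2^{-j/4}\Big)\le C/\sqrt M$$
of $\mathbb E\psi_z$. All realizations belong to one set that does not depend on the law of $z$. The logarithm of its size is at most $\sum_j2N_j\bar d\log(11\cdot2^j)\le C\bar dM$.

Taking closures and differences, applying (1), and moving the centers into the covered set change only the constants. Thus $K$, defined with either $\phi$ or $\psi$, has a $C/\sqrt M$-net of size at most $e^{C'dM}$ for an absolute constant $C'$. Given $m$, take the largest $M=4^J$ with $C'M\le m/32$. If no such $M$ exists, then $m$ is bounded by an absolute constant and the net $\{0\}$ suffices. ∎

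**Proof of Lemma 4.** Each cost is finite because $\mu(D)-H_j-h$ lies in a multiple of $K$. The minimum is attained because $K$ is compact. Convexity gives $tK+\frac1nK=(t+\frac1n)K$. So, with the earlier outputs fixed, replacing a record changes $t_j$ by at most $1/n$. Lemma 1 and composition give privacy $\sum_j\epsilon_j\le\epsilon$.

For utility, we maintain the invariant
$$\operatorname{dist}(\mu(D)-H_j,\ p_jK)\le A_j,\qquad p_j=4^{-j}p.\tag{8}$$
It holds for $j=0$ by assumption. Suppose it holds for $j$. The set $p_j\mathcal N(m_j)$ is a $C_0p_j/\sqrt{m_j}$-net of $p_jK$, so some candidate has cost zero. By Lemma 1 and $\ell\ge d$, except with probability $e^{-\ell m_j/32}$, the selected candidate has cost at most
$$\frac2{n\epsilon_j}\cdot\frac{\ell m_j}{16}=\frac{2^{j+2}}{n\epsilon}\cdot\frac{8^{-j}pn\epsilon}{16}=p_{j+1}.$$
This is (8) for $j+1$.

Since $m_{J-1}\ge M^{1/4}\ge64$, the total failure probability is at most $\sum_{i\ge0}e^{-2\ell8^i}\le e^{-\ell}$. On success,
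$$\|\mu(D)-H_J\|_\infty\le A_J+2p_J\le\frac p{\sqrt M}\Big(C_0\sum_{j\ge0}2^{-j/2}+2\Big)\le C\sqrt{\frac{p\ell}{n\epsilon}}.\qquad∎$$

**Proof of Lemma 5.** Let $D_0$ consist of $n$ copies of $(0,0)$. A sample from $P_g^n$ differs from $D_0$ in at most $X\sim\mathrm{Bin}(n,p)$ records, and
$$\mathbb Ee^{\epsilon X}\le e^{np(e^\epsilon-1)}\le e^{2np\epsilon}\le e^{u/2}.$$
By group privacy, $\Pr(\mathcal A(D)\in G_g)\le e^{u/2}\Pr(\mathcal A(D_0)\in G_g)$. The output $\mathcal A(D_0)$ is independent of $g$. The last probability is therefore at most $\min\{\frac12,e^{-u}\}\le2^{-1/2}e^{-u/2}$. ∎

**Proof of Lemma 6.** Fix $i$ and $j$, and let $\nu$ be the number of negative entries among $W_{i_1j_1},\dots,W_{i_mj_m}$. Then $U_{ij}=(-1)^\nu$ and $\langle b_i,c_j\rangle=\gamma(m-2\nu)$. For the record indexed by $(i,l)$,
$$\langle x,(c_j,v)\rangle-y=R\big[\gamma(2l-1-2\nu)+(-1)^{l+1}\langle u_i,v\rangle\big].$$
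The first term in the brackets has absolute value at least $\gamma$. Moreover,
$$\sum_{l=1}^m(-1)^{l+1}\operatorname{sign}(2l-1-2\nu)=(-1)^\nu.$$
Indeed, the sum is 1 at $\nu=0$ because $m$ is odd, and increasing $\nu$ by one changes it by $-2(-1)^\nu$.

For $t\ne0$ we have $|t+s|-|t|\ge s\operatorname{sign}(t)$, with equality when $|s|\le|t|$. Put $A=pR/(m\sqrt k)$ and note that $\sum_iU_{ij}u_i=\sqrt k\,g_j$. Averaging over $(i,l)$ gives, for $\|v\|\le\delta$,
$$F_g(c_j,v)-F_g(c_j,0)\ge\frac{pR}{km}\sum_iU_{ij}\langle u_i,v\rangle=A\langle g_j,v\rangle.\tag{9}$$
If $g$ is admissible, equality holds in (9) at $v=-\delta g_j$.

Let $\hat v_j$ minimize $h(c_j,\cdot)$ over the ball of radius $\delta$. If $\|h-F_g\|_\infty\le\alpha=A\delta/4$, then
$$A\langle g_j,\hat v_j\rangle\le F_g(c_j,\hat v_j)-F_g(c_j,0)\le F_g(c_j,-\delta g_j)-F_g(c_j,0)+2\alpha=-A\delta/2.$$
The vectors $v_j=-\hat v_j/\delta$ have the required property. ∎
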